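# Nesting Schedule-Free: Fixed Hyperparameters That Accelerate Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-rate schedules and momentum are often designed using nonsmooth convex theory, where guarantees for hyperparameters fixed in advance stop at $GD/\sqrt T$. We show that this exponent can be doubled in every fixed dimension. We place the `schedule-free` loop inside copies of itself, so that every query remains a predetermined linear combination of past subgradients. On every convex Lipschitz function, with gradient noise of variance $\sigma^2$, the last iterate has expected error $T^{o(1)}(GD/T+\sigma D/\sqrt T)$. The method uses no function values, norms, inner products or random perturbations. The ambient dimension may be arbitrary if the loss is smooth apart from a bounded number of directions, in which case the noiseless rate is $T^{-4/5+o(1)}$. We also show that tuning the scheduler cannot produce this effect. With fixed momentum $\beta<1$ and a generous cap on the learning rate, ordinary `schedule-free` is limited to $1/\sqrt T$ already in the plane, even with Polyak steps.

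## 1 Introduction

Convex Lipschitz optimization has become a working model for choosing hyperparameters in machine learning (Defazio et al., 2024; Schaipp et al., 2025). The paper *Schedulers for Schedule-Free* (Anonymous), which we call the *Schedulers* paper, develops this model for `schedule-free` SGD. It proves a last-iterate bound for arbitrary learning-rate schedules, and an anytime bound for a Polyak variant called `schedulep`. Both lead to the rate $GD/\sqrt T$, where $G$ is the Lipschitz constant and $D$ is the initial distance to a minimizer. Neither bound depends on the momentum parameter.

Can hyperparameters fixed in advance do better, and can momentum help? The usual answer is no, because of the lower bound of Nemirovski & Yudin (1983). That bound, however, uses a function with about $T$ independent nonsmooth directions. We show that the answer changes when the number of such directions is bounded. For exact subgradients, our results are as follows.

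| Method | Convex Lipschitz losses | Worst-case error |
|---|---|---|
| `schedule-free`, fixed $\beta<1$, any capped scheduler | on $\mathbb R^2$ | $\Omega(T^{-1/2})$ |
| Nested `schedule-free` | on $\mathbb R^d$, $d$ fixed | at most $T^{-1+o(1)}$ |
| Nested `schedule-free` | any dimension, boundedly many nonsmooth directions | at most $T^{-4/5+o(1)}$ |

### 1.1 Nested Schedule-Free SGD

Let $f:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz, with $G>0$. Let $x_\star$ be a minimizer, $f_\star=f(x_\star)$ and $\|x_{\rm init}-x_\star\|\le D$. At the $t$-th query point, the oracle returns $\hat g^t=g^t+\xi^t$. Here $g^t$ is an arbitrary subgradient, $\xi^t$ has mean zero given the past, and $\mathbb E\|\xi^t\|^2\le\sigma^2$.

Starting from $z_{-1}=x_0=x_{\rm init}$, `schedule-free` SGD queries the points $y_t$ in

$$
y_t=(1-\beta)z_{t-1}+\beta x_t,\qquad z_t=z_{t-1}-\gamma_t\hat g^t,\qquad x_{t+1}=(1-c_{t+1})x_t+c_{t+1}z_t. \tag{1}
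$$

We call a method *predetermined* if its queries and output have the form $x_{\rm init}-\sum_{s<t}h_{t,s}\hat g^s$, with scalars $h_{t,s}$ fixed before the run. Examples include (1) with any fixed scheduler, heavy ball, and Nesterov's method.

Our method takes (1) with $\beta=1$, adds weight decay toward the starting point, and replaces each gradient evaluation by a run of the same loop. Its inputs are a budget $T\ge16$, an integer $m\ge128$ and a total learning rate $\Lambda>0$. Put

$$
c=\frac1m,\qquad n=\lceil2m\ln T\rceil,\qquad J=\Big\lfloor\frac{\ln T}{\ln(n+1)}\Big\rfloor,\qquad \Lambda_j=\Lambda m^{-2(J-j)},\qquad \eta_j=(m-1)\Lambda_{j-1}.
$$

**Algorithm 1** Nested `schedule-free`

> $\mathrm{Nest}_0(a)$: query $\hat g$ at $a$ and return $(a,\hat g)$.
>
> $\mathrm{Nest}_j(a)$, for $j\ge1$:
>
> 1. Set $(x_0,\hat g_0)=\mathrm{Nest}_{j-1}(a)$ and $z_0=a-m\eta_j\hat g_0$.
> 2. For $k=1,\dots,n$:
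>    - $y_k=(1-c)x_{k-1}+cz_{k-1}$
>    - $(x_k,\hat g_k)=\mathrm{Nest}_{j-1}(y_k)$
>    - $z_k=z_{k-1}-\eta_j\hat g_k+c(a-z_{k-1})$
> 3. Return $\big(x_n,\ (a-z_n)/(m\eta_j)\big)$.
>
> **Output:** the first component $\hat x$ of $\mathrm{Nest}_J(x_{\rm init})$.

Algorithm 1 is predetermined, and $\hat x$ is its last query point. It makes $(n+1)^J\le T$ queries, performs $O(T)$ vector operations and stores $O(J+1)$ vectors.

### 1.2 Contributions and Background

**Predetermined methods.** The dimension-free theory of these methods is sharp. Drori & Taylor (2020) construct optimal ones, and Zoll & Grimmer (2026) characterize all of them. Zhu et al. (2026) compute sharp constants for averaged subgradient descent. Work in fixed dimension has studied the factor multiplying $1/\sqrt T$ in the last-iterate error (Liu & Lu, 2021; Beretta et al., 2026).

Faster rates have required something more. Goffin (1977) assumes sharp growth, and Nesterov (2005) needs a structured representation of $f$. Randomized smoothing (Duchi et al., 2012) reduces the number of parallel rounds, but still makes order $\varepsilon^{-2}$ queries to reach error $\varepsilon$. Cutting-plane methods converge linearly in fixed dimension, but choose their queries by nonlinear computations on the answers.

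*Contributions.* Corollary 2.3 gives the rate $T^{-1+o(1)}$. To our knowledge, this is the first improvement of the exponent $1/2$ by a predetermined method, uniformly over convex Lipschitz functions, in any dimension $d\ge2$.

**Momentum for nonsmooth losses.** For general convex losses, the main established benefit of stochastic momentum is that the last iterate inherits the rate of the average; see the discussion in Gower et al. (2025).

*Contributions.* Theorem 3.1 and Corollary 2.3 give a nearly quadratic separation in iteration count between subgradient descent and predetermined momentum. The separation holds even when subgradient descent chooses its steps and averaging weights adaptively.

**Nested loops.** Practical optimizers use outer loops (Zhang et al., 2019; Douillard et al., 2023) and several momentum time scales (Lucas et al., 2019). Kelner et al. (2022) use recursion for smooth objectives with well-separated curvatures. Each level of Algorithm 1 is an inexact accelerated proximal method in the tradition of Güler (1992) and Lin et al. (2015), and Lemma A.1 is an estimate of that familiar kind. Acceleration is known to accumulate the errors of an inexact oracle (Devolder et al., 2014). In our setting, that accumulation would cancel the entire gain.

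*Contributions.* Lemmas A.2 and A.3 show that accumulation across levels is limited by the dimension. No separation of curvatures is assumed.

**Valleys.** Splitting space into smooth and nonsmooth directions is the basis of $\mathcal{VU}$-theory (Lemaréchal et al., 2000). Adaptive bundle methods can exploit unknown smooth pieces (Zhang & Sra, 2025).

*Contributions.* Corollary 2.5 shows that a predetermined method benefits from this structure globally, without identifying it and with no dependence on the ambient dimension.

## 2 Convergence Analysis and Implications

We count nonsmooth directions as follows.

**Assumption 2.1.** There are an integer $r\ge1$ and a number $L\ge0$ such that every $x$ has a subspace $U_x$ of codimension at most $r$ and a vector $h_x\in U_x$ with

$$
f(x+w)\le f(x)+\langle h_x,w\rangle+\tfrac L2\|w\|^2\qquad\text{for all }w\in U_x.
$$

Every function on $\mathbb R^d$ satisfies this with $r=d$ and $L=0$, by taking $U_x=\{0\}$. The algorithm does not know the subspaces. All results in this section are proved in Appendix A.

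**Theorem 2.2.** Let Assumption 2.1 hold, and put $F(x)=f(x)+\|x-x_{\rm init}\|^2/(2\Lambda)$. The output of Algorithm 1 satisfies

$$
\mathbb E F(\hat x)-\min F\le K\Lambda\left[\frac{G^2(1+\sqrt{L\Lambda})}{T^2}+\frac{\sigma^2}{T}\right],\qquad K=m^{22r+14}(200\ln T)^{2J+4}. \tag{2}
$$

Consequently,

$$
\mathbb E f(\hat x)-f_\star\le\frac{D^2}{2\Lambda}+K\Lambda\left[\frac{G^2(1+\sqrt{L\Lambda})}{T^2}+\frac{\sigma^2}{T}\right]. \tag{3}
$$

For the default choice $m=\lceil128\exp\sqrt{\ln T\ln\ln T}\,\rceil$, there is an absolute constant $C$ with

$$
K\le\exp\big(Cr\sqrt{\ln T\ln\ln T}\big). \tag{4}
$$

Thus $K=T^{o(1)}$ for fixed $r$. If $r$ is known, taking $m=\lceil128\exp\sqrt{\ln T\ln\ln T/r}\,\rceil$ gives $K=T^{o(1)}$ whenever $r=o(\ln T/\ln\ln T)$.

To compare with Theorem 2.1 of the *Schedulers* paper, write $\Lambda=\sum_{t=0}^T\gamma_t$. By Cauchy–Schwarz, the bound there is at least

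$$
\frac{D^2}{2\Lambda}+\frac{\Lambda G^2}{2(T+1)}
$$

for every scheduler. It charges the kinks of $f$ at the same rate as gradient noise. In (3), the kinks are charged at rate $1/T^2$.

### 2.1 Acceleration in Every Fixed Dimension

From now on, $m$ has its default value.

**Corollary 2.3.** For every convex $G$-Lipschitz function on $\mathbb R^d$, the choice $\Lambda=D/(G/T+\sigma/\sqrt T)$ gives

$$
\mathbb E f(\hat x)-f_\star\le2\,e^{Cd\sqrt{\ln T\ln\ln T}}\left(\frac{GD}{T}+\frac{\sigma D}{\sqrt T}\right).
$$

This changes the role of the batch size. With batches of size $B$ and fixed $d$, the number of steps needed to reach error $\varepsilon$ is

$$
\left(\frac{GD}{\varepsilon}+\frac{\sigma^2D^2}{B\varepsilon^2}\right)^{1+o(1)}.
$$

Larger batches therefore keep helping until $B$ is of order $\sigma^2D/(G\varepsilon)$. In the classical bound they stop helping at $\sigma^2/G^2$.

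Inequality (2) also applies directly to training with weight decay $\mu=1/\Lambda$. With exact subgradients it gives error $KG^2/(\mu T^2)$, compared with the classical $G^2/(\mu T)$.

The noiseless exponent requires no knowledge of the problem or the horizon.

**Corollary 2.4.** Let $\sigma=0$. There is a single predetermined method, independent of $d$, $G$, $D$ and the stopping time, whose output after any $t\ge16$ queries satisfies

$$
f(\hat x_t)-f_\star\le4\,e^{Cd\sqrt{\ln t\ln\ln t}}\ \frac{D^2+G^2}{t}.
$$

### 2.2 Application to High-Dimensional Valleys

Assumption 2.1 can hold with small $r$ in arbitrarily high dimension.

- If $f=\max_{0\le i\le r}f_i$ and each $f_i$ is $L$-smooth, take $U_x$ to be the orthogonal complement of the vectors $\nabla f_i(x)-\nabla f_0(x)$.
- If $f(x)=f_0(x)+f_1(Ax)$, where $f_0$ is $L$-smooth, $A$ has rank $r$ and $f_1$ is any convex function, take $U_x=\ker A$.

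**Corollary 2.5.** Under Assumption 2.1, put

$$
\varepsilon_T=\frac{GD}{T}+(LD^2)^{1/5}\Big(\frac{GD}{T}\Big)^{4/5}+\frac{\sigma D}{\sqrt T},\qquad \Lambda=\frac{D^2}{\varepsilon_T}.
$$

Then $\mathbb E f(\hat x)-f_\star\le4K\varepsilon_T$, where $K$ satisfies (4). The bound does not depend on $d$.

### 2.3 Why the Errors Stop Accumulating

We outline the idea informally. Level $j$ approximates a proximal step of length $\Lambda_j$. Moving up one level multiplies this length by $m^2$ and the work by roughly $m$. It can also multiply the error by $m$. If that happened at every level, we would be back at $1/\sqrt T$.

Consider the subgradients seen during one call. In a direction where they are nearly constant, the loop behaves as a stable linear recursion. In a direction where they vary greatly, convexity forces the iterates to be nearly constant. If space splits into these two kinds of directions, the error grows only by an absolute constant.

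Accumulation therefore requires a direction of intermediate variation. At levels where the error is much smaller, that direction counts as nearly constant and cannot be used again. There are only $d$ directions, so the total growth is $m^{O(d)}2^{O(J)}$ rather than $m^J$.

## 3 Limits of Schedulers and Polyak Learning Rates

The next theorem shows that changing the learning rates and averaging weights in (1) does not give acceleration. It is proved in Appendix B.

**Theorem 3.1.** Fix $\beta\in[0,1)$, $T\ge9$ and $G,D>0$. There are a $G$-Lipschitz maximum of four linear functions on $\mathbb R^2$, an exact subgradient oracle, and a starting point at distance $D$ from the minimizer with the following property. Every run of (1) with

$$
0\le\gamma_t\le\sqrt T\,D/G,\qquad 0\le c_t\le1,
$$

even if these parameters are chosen adaptively, satisfies

$$
f(x_t)-f_\star\ge\frac{\sqrt{1-\beta}}{70}\cdot\frac{GD}{\sqrt T}\qquad\text{for all }t\le T.
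$$

The conclusion also holds for `schedulep`, with or without a cap on its steps.

The permitted learning rates are up to $T$ times the classical value $D/(G\sqrt T)$. The case $\beta=0$ is subgradient descent with arbitrary averaging. The theorem also covers the practical default $\beta=0.9$. Hence the exponent in both convergence theorems of the *Schedulers* paper is tight in the plane for fixed $\beta<1$. On the same functions, Algorithm 1 has error $GD\,T^{-1+o(1)}$.

## 4 Conclusion and Limitations

When the number of nonsmooth directions is bounded, momentum with fixed coefficients improves the convergence exponent for convex Lipschitz losses. In fixed dimension, it nearly attains the rate of smoothing methods from plain subgradients.

The factor $K$ is large, and we have not optimized it. Our bounds improve on the classical rate only for very long runs and for $r$ at most logarithmic in $T$. We make no claim about practical training. We also do not prove that the exponents $1$ and $4/5$ are optimal among predetermined methods. Finally, Theorem 3.1 leaves open what a single loop can achieve with $\beta=1$ or with $\beta_t\to1$.

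## References

Anonymous. Schedulers for schedule-free: Theoretically inspired hyperparameters. Manuscript under review.

G. Beretta, T. Cesari, R. Colomboni, and A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

A. Defazio et al. The road less scheduled. *NeurIPS*, 2024.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

A. Douillard et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.

Y. Drori and A. Taylor. Efficient first-order methods for convex minimization: A constructive approach. *Mathematical Programming*, 2020.

J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.

J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 1977.

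R. Gower et al. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898, 2025.

O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 1992.

J. Kelner et al. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

C. Lemaréchal, F. Oustry, and C. Sagastizábal. The $\mathcal U$-Lagrangian of a convex function. *Transactions of the AMS*, 2000.

H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

D. Liu and Z. Lu. The convergence rate of SGD's final iterate: Analysis on dimension dependence. arXiv:2106.14588, 2021.

J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

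Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

F. Schaipp et al. The surprising agreement between convex optimization theory and learning-rate scheduling for large model training. *ICML*, 2025.

M. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS*, 2019.

Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. arXiv preprint, 2025.

Z. Zhu, Y. Zhang, and Y. Xia. Minimax strong duality and sharp convex-hull limits for the projected subgradient method. arXiv:2611.36204, 2026.

A. Zoll and B. Grimmer. A complete characterization of optimal subgradient methods for Lipschitz convex minimization. arXiv:2607.19240, 2026.

## A Convergence Theory for Nested Schedule-Free

### A.1 Cuts, Gaps and Spreads

An execution of $\mathrm{Nest}_j(a)$ is a *call* of level $j$ with *anchor* $a$. For $j\ge1$ it has children $k=0,\dots,n$. Calls of level zero are *leaves*. All statements before Section A.3 hold for every realization of the noise.

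Put $b=1-c$ and $\omega_k=b^{n-k}$. Let $p_0=\omega_0$ and $p_k=c\omega_k$ for $k\ge1$. Then

$$
\sum_{i=0}^kp_i=\omega_k,\qquad \sum_{i=0}^k\omega_i\le m\omega_k,\qquad \omega_0\le T^{-2}\le m^{-2J}. \tag{5}
$$

The $p_k$ sum to one, and each is at most $1/m$ when $J\ge1$.

**Cuts.** We attach an affine minorant of $f$, called a cut, to every call. A leaf making query $t$ at $a$ has the cut $\ell^t(u)=f(a)+\langle g^t,u-a\rangle$. This uses the true subgradient and appears only in the analysis.

For a call whose children have cuts $\ell_k$ with slopes $g_k$, put

$$
\bar\ell_0=\ell_0,\qquad \bar\ell_k=b\bar\ell_{k-1}+c\ell_k,\qquad \bar g_k=\nabla\bar\ell_k.
$$

Its cut is $\bar\ell_n=\sum_kp_k\ell_k=\sum_t\pi_t\ell^t$, where $\pi$ is a deterministic probability distribution on its leaves. Every slope has norm at most $G$. By induction,

$$
z_k=a-m\eta_j(\bar g_k+\Xi_k),
$$

where $\Xi_k$ averages the noise vectors with the same weights that $\bar g_k$ gives to the leaf subgradients.

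**Gaps.** For an affine minorant $\ell$ and $\lambda>0$, define

$$
\begin{aligned}
\operatorname{gap}_{\lambda,a}(x,\ell)&=f(x)-\ell(x)+\frac{\|x-a+\lambda\nabla\ell\|^2}{2\lambda}\\
&=\Big[f(x)+\frac{\|x-a\|^2}{2\lambda}\Big]-\Big[\ell(a)-\frac\lambda2\|\nabla\ell\|^2\Big].
\end{aligned} \tag{6}
$$

The first form is nonnegative and the second separates $x$ from $\ell$. For fixed $\lambda$ and $a$, it follows that

$$
\operatorname{gap}(x,\ell')\le\operatorname{gap}(x,\ell)+\operatorname{gap}(x',\ell'). \tag{7}
$$

The *error* $e$ of a level-$j$ call is $\operatorname{gap}_{\Lambda_j,a}$ evaluated at its returned point and its cut. A leaf has $e\le\Lambda_0G^2/2$.

Within a call of positive level, let $e_k$ be the error of child $k$, and put

$$
H_k=\operatorname{gap}_{\Lambda_j,a}(x_k,\bar\ell_k),
$$

so that $e=H_n$. For $k\ge1$, let $w_k=y_k+\eta_j\Xi_{k-1}$ be the anchor of child $k$ with the noise term removed, and put

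$$
\tilde e_k=\operatorname{gap}_{\Lambda_{j-1},w_k}(x_k,\ell_k).
$$

**Spreads.** Let $P_U$ be the orthogonal projection onto a subspace $U$. The *spread* of a level-$j$ call along $U$ is

$$
\psi(U)=\sqrt{\Lambda_j}\,\min_{h\in U}\sum_t\pi_t\|P_Ug^t-h\|.
$$

Write $\psi_k$ for the spread of child $k$. Then

$$
\sum_{k=0}^n\omega_k\psi_k(U)\le\psi(U),\qquad \psi(U\oplus W)\le\psi(U)+\psi(W)\quad\text{if }W\perp U. \tag{8}
$$

For the first inequality, group the leaves by child and use $\sqrt{\Lambda_j}=m\sqrt{\Lambda_{j-1}}$ and $mp_k\ge\omega_k$. The second is the triangle inequality.

### A.2 Auxiliary Lemmas

The first two lemmas concern one call of level $j\ge1$. In their proofs, we divide positions by $\sqrt{\Lambda_{j-1}}$ and multiply slopes and noise vectors by $\sqrt{\Lambda_{j-1}}$. This preserves gaps and spreads, and gives $\Lambda_{j-1}=1$, $\Lambda_j=m^2$ and $\eta_j=m-1$.

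**Lemma A.1.** We have $\omega_0H_0\le\omega_0e_0+\Lambda_0G^2$. For $k\ge1$,

$$
H_k\le bH_{k-1}+\tilde e_k,\qquad \tilde e_k\le2e_k+\Lambda_j\|\Xi_{k-1}\|^2.
$$

*Proof.* Child $0$ has anchor $a$, so the second form of (6) gives $H_0\le e_0+\Lambda_jG^2/2$. The first claim follows from (5). The bound on $\tilde e_k$ follows from the first form of (6), using $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ and $(m-1)^2\le m^2$.

For the recursion, define

$$
s_k=c(x_k-a)+m\bar g_k,\qquad \rho_k=x_k-w_k+g_k,\qquad \Delta_k=x_k-x_{k-1},\qquad \delta_k=g_k-\bar g_{k-1}.
$$

Then

$$
H_k=f(x_k)-\bar\ell_k(x_k)+\tfrac12\|s_k\|^2,\qquad \tilde e_k=f(x_k)-\ell_k(x_k)+\tfrac12\|\rho_k\|^2. \tag{9}
$$

The algorithm gives $w_k=x_{k-1}-s_{k-1}+\bar g_{k-1}$, so $\rho_k=\Delta_k+s_{k-1}+\delta_k$. Also $s_k=s_{k-1}+c\Delta_k+\delta_k$. Eliminating either $\delta_k$ or $\Delta_k$ gives

$$
s_k=\rho_k-b\Delta_k=bs_{k-1}+c\rho_k+b\delta_k. \tag{10}
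$$

Since $\ell_k(x_{k-1})\le f(x_{k-1})$,

$$
\begin{aligned}
f(x_k)-\bar\ell_k(x_k)&=f(x_k)-\ell_k(x_k)+b\big[\ell_k(x_k)-\bar\ell_{k-1}(x_k)\big]\\
&\le f(x_k)-\ell_k(x_k)+b\big[f(x_{k-1})-\bar\ell_{k-1}(x_{k-1})\big]+b\langle\delta_k,\Delta_k\rangle.
\end{aligned}
$$

Substituting $\delta_k=\rho_k-\Delta_k-s_{k-1}$ and $s_k=\rho_k-b\Delta_k$ gives the identity

$$
b\langle\delta_k,\Delta_k\rangle+\tfrac12\|s_k\|^2=\tfrac12\|\rho_k\|^2+\tfrac b2\|s_{k-1}\|^2-\tfrac b2\|s_{k-1}+\Delta_k\|^2-\tfrac{bc}2\|\Delta_k\|^2.
$$

Combine the last two displays with (9) and drop the negative terms. ∎

Lemma A.1 allows the error to grow by a factor of order $m$. The next lemma rules this out when no direction has intermediate spread.

Let $k_0$ be the largest index with $\omega_{k_0}\le1/m$, which exists by (5). Then $k_0<n$ and $\omega_{k_0}\ge1/(2m)$. Moreover, $p_k\ge m^{-2}$ for $k>k_0$, and $\omega_{k_0}+\sum_{k>k_0}p_k=1$.

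**Lemma A.2.** Suppose that $\tau>0$ and a subspace $U$ satisfy:

1. $H_k\le m^2\tau^2$ for $k_0\le k\le n$;
2. $\psi(U)\le m^{-4}\tau$;
3. $\psi(W)\ge m^6\tau/2$ for every one-dimensional subspace $W\perp U$.

Then

$$
H_n\le4A+\frac{\tau^2}{10},\qquad\text{where}\quad A=\omega_{k_0}H_{k_0}+\sum_{k>k_0}p_k\tilde e_k+\tilde e_n.
$$

*Proof.* Write $P=P_U$ and $Q=I-P$.

*Step 1: crude bounds.* For $k,l\in[k_0,n]$, condition 1 and (7) give

$$
f(x_k)-\bar\ell_l(x_k)\le2m^2\tau^2,\qquad \|x_k-a+m^2\bar g_l\|\le2m^2\tau. \tag{11}
$$

Hence $\|x_k-x_l\|\le4m^2\tau$ and $\|\bar g_k-\bar g_l\|\le4\tau$. Since $g_k=\bar g_{k-1}+m(\bar g_k-\bar g_{k-1})$, we also have

$$
\|g_k-g_n\|\le4\tau+8m\tau\le9m\tau\qquad(k>k_0).
$$

*Step 2: the slopes barely move in $U$.* By condition 2, some $h\in U$ satisfies

$$
\sum_t\pi_t\|Pg^t-h\|\le m^{-5}\tau. \tag{12}
$$

Each $g_k$ with $k>k_0$, and each $\bar g_k$ with $k\ge k_0$, is the conditional $\pi$-average of the $g^t$ over a set of leaves of mass at least $m^{-2}$. Its projection onto $U$ is therefore within $m^{-3}\tau$ of $h$. Thus

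$$
\|P\delta_k\|\le2m^{-3}\tau,\qquad \|P(g_k-g_n)\|\le2m^{-3}\tau\qquad(k>k_0). \tag{13}
$$

*Step 3: the points barely move in $U^\perp$.* Let $k\ge k_0$ and $u=x_k-x_n$. For every leaf,

$$
\langle g^t,u\rangle-\big[f(x_k)-f(x_n)\big]=\big[f(x_n)-\ell^t(x_n)\big]-\big[f(x_k)-\ell^t(x_k)\big].
$$

Both brackets on the right are nonnegative. By condition 1 and (11), their $\pi$-averages sum to at most $3m^2\tau^2$. Put $\alpha=f(x_k)-f(x_n)-\langle h,u\rangle$. Using (12),

$$
\sum_t\pi_t\,|\langle g^t,Qu\rangle-\alpha|\le3m^2\tau^2+m^{-5}\tau\|u\|\le4m^2\tau^2.
$$

If $Qu\ne0$, condition 3 applied to its span shows that the left side is at least $\|Qu\|m^5\tau/2$. Therefore

$$
\|Q(x_k-x_n)\|\le8m^{-3}\tau\qquad(k\ge k_0). \tag{14}
$$

*Step 4: the function-value part of $H_n$.* Split the inner product over $U$ and $U^\perp$. For $k>k_0$, Step 1, (13) and (14) give

$$
\langle g_n-g_k,x_n-x_k\rangle\le\Big(\frac8m+\frac{72}{m^2}\Big)\tau^2\le\frac{9\tau^2}m.
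$$

Since $\ell_n(x_k)\le f(x_k)$,

$$
\begin{aligned}
f(x_n)-\ell_k(x_n)&\le\big[f(x_n)-\ell_n(x_n)\big]+\big[f(x_k)-\ell_k(x_k)\big]+\langle g_n-g_k,x_n-x_k\rangle\\
&\le\tilde e_n+\tilde e_k+9\tau^2/m.
\end{aligned}
$$

By (7), we also have $f(x_n)-\bar\ell_{k_0}(x_n)\le H_n+H_{k_0}$. Averaging these bounds according to $\bar\ell_n=\omega_{k_0}\bar\ell_{k_0}+\sum_{k>k_0}p_k\ell_k$ yields

$$
f(x_n)-\bar\ell_n(x_n)\le A+\frac{H_n}m+\frac{9\tau^2}m. \tag{15}
$$

*Step 5: the residual part of $H_n$.* The first identity in (10), together with (14), gives $\|Qs_n\|\le\|\rho_n\|+8m^{-3}\tau$. Unrolling the second identity and using (13) gives

$$
\|Ps_n\|\le\Big\|\omega_{k_0}s_{k_0}+\sum_{k>k_0}p_k\rho_k\Big\|+2m^{-2}\tau.
$$

By Jensen's inequality and (9),

$$
\tfrac12\|s_n\|^2\le\|\rho_n\|^2+\omega_{k_0}\|s_{k_0}\|^2+\sum_{k>k_0}p_k\|\rho_k\|^2+(64m^{-6}+4m^{-4})\tau^2\le2A+\frac{\tau^2}m.
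$$

Adding (15) gives $(1-1/m)H_n\le3A+10\tau^2/m$. The claim follows because $m\ge128$. ∎

We now induct on both level and codimension. The induction supplies the hypotheses of Lemma A.2 whenever they are needed.

**Lemma A.3.** Fix a call $v$, and put

$$
\nu=\Lambda_0G^2+\sum_u\sum_{k=0}^{n-1}\Lambda_{\operatorname{level}(u)}\|\Xi_k(u)\|^2, \tag{16}
$$

where $u$ ranges over the calls of positive level in the subtree rooted at $v$. For every level-$j$ call in this subtree and every subspace $U$ of codimension $q$,

$$
e\le\tau^2+m^5\tau\,\psi(U),\qquad\text{where}\quad\tau=64^jm^{11q}\sqrt\nu. \tag{17}
$$

*Proof.* We use induction on $j$ and, for fixed $j$, induction on $q$. At level zero, $e\le\nu$, so the claim holds.

Let $j\ge1$ and $X=m^5\tau\psi(U)$. Suppose for contradiction that

$$
H_n>\tau^2+X. \tag{18}
$$

The induction hypothesis gives $64e_k\le\tau^2+m^5\tau\psi_k(U)$ for every child. Also $64\nu\le\tau^2$. By Lemma A.1,

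$$
64\tilde e_k\le3\tau^2+2m^5\tau\psi_k(U)\qquad(k\ge1). \tag{19}
$$

The same lemma gives $\omega_kH_k\le\nu+\omega_0e_0+\sum_{i=1}^k\omega_i\tilde e_i$. Using (5) and (8), we obtain

$$
64\,\omega_kH_k\le\tau^2+3m\omega_k\tau^2+2X\qquad(0\le k\le n). \tag{20}
$$

We check the three conditions of Lemma A.2.

*Condition 2.* At $k=n$, (18) and (20) give $62X\le(3m+1)\tau^2$. Hence $X\le m\tau^2$, which means $\psi(U)\le m^{-4}\tau$.

*Condition 1.* For $k\ge k_0$ we have $\omega_k\ge1/(2m)$. So (20) gives

$$
64H_k\le3m\tau^2+2m(\tau^2+2m\tau^2)\le9m^2\tau^2.
$$

*Condition 3.* If $q=0$, there is nothing to check. Otherwise, let $W\perp U$ be one-dimensional. Apply the induction hypothesis to the same call and the subspace $U\oplus W$, which has codimension $q-1$. With (8), this gives

$$
\tau^2<H_n\le m^{-22}\tau^2+m^{-6}\tau\big(\psi(U)+\psi(W)\big).
$$

Condition 2 then implies $\psi(W)\ge m^6\tau/2$.

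It remains to bound $A$. By (20), $64\omega_{k_0}H_{k_0}\le4\tau^2+2X$. Since $p_k\le\omega_k$ and $\omega_n=1$, (8) and (19) bound each of $64\sum_{k>k_0}p_k\tilde e_k$ and $64\tilde e_n$ by $3\tau^2+2X$. Thus $64A\le10(\tau^2+X)$, and Lemma A.2 gives

$$
H_n\le\tfrac{40}{64}(\tau^2+X)+\tfrac1{10}\tau^2<\tau^2+X.
$$

This contradicts (18). ∎

### A.3 Proof of Theorem 2.2

*Noise.* In a level-$i$ call, $\Xi_k$ is a convex combination of martingale differences with deterministic weights. Each weight is at most $m^{1-i}$, so

$$
\mathbb E\|\Xi_k\|^2\le m^{1-i}\sigma^2. \tag{21}
$$

A level-$j$ call contains $(n+1)^{j-i}$ calls of level $i$. Since $m\le n$ and $jm\le n$, its quantity (16) satisfies

$$
\mathbb E\nu\le\Lambda_0G^2+\Lambda_0\sigma^2\sum_{i=1}^j(n+1)^{j-i+1}m^{i+1}\le\Lambda_0\big(G^2+(n+1)^{j+2}\sigma^2\big). \tag{22}
$$

*Levels with $L\Lambda_j\le1$.* Consider such a call and let $x$ be its returned point. For each leaf and each $w\in U_x$, Assumption 2.1 and $\ell^t(x+w)\le f(x+w)$ give

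$$
\langle g^t-h_x,w\rangle-\tfrac L2\|w\|^2\le f(x)-\ell^t(x).
$$

Maximizing over $w$ yields

$$
\|P_{U_x}g^t-h_x\|^2\le2L\big(f(x)-\ell^t(x)\big).
$$

This also holds for $L=0$, since the linear term must then vanish. Averaging and applying Jensen's inequality gives $\psi(U_x)\le\sqrt{2L\Lambda_je}\le\sqrt{2e}$.

Apply Lemma A.3 with $U=U_x$. This choice may depend on the run because the lemma holds for all subspaces simultaneously. With $\tau=64^jm^{11r}\sqrt\nu$,

$$
e\le\tau^2+m^5\tau\sqrt{2e}\le\tau^2+m^{10}\tau^2+e/2.
$$

Therefore

$$
e\le4\cdot64^{2j}m^{22r+10}\nu. \tag{23}
$$

*The remaining levels.* Let $j_0$ be the largest $j\in\{1,\dots,J\}$ with $L\Lambda_j\le1$, or zero if there is none. Let $E_j$ be the largest expected error of a level-$j$ call, and put

$$
B_j=\Lambda_0\big(m^{j-j_0}G^2+(n+1)^{j+2}\sigma^2\big).
$$

By (22) and (23), or by the leaf bound if $j_0=0$,

$$
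E_{j_0}\le4\cdot64^{2j_0}m^{22r+10}B_{j_0}.
$$

For $j>j_0$, Lemma A.1, (5) and (21) give

$$
E_j\le2mE_{j-1}+\Lambda_0(G^2+m^{j+2}\sigma^2)\le2mE_{j-1}+B_j.
$$

Since $mB_{j-1}\le B_j$, the quantity $E_j/B_j+1$ at most doubles at each level. Hence

$$
E_J\le5\cdot64^{2J}m^{22r+10}B_J. \tag{24}
$$

*Collecting terms.* If $j_0<J$, then $L\Lambda_{j_0+1}>1$. In all cases, therefore, $m^{J-j_0}\le m(1+\sqrt{L\Lambda})$. From $n+1\le3m\ln T$ and $(n+1)^J\le T<(n+1)^{J+1}$, we get

$$
\Lambda_0\le\frac{\Lambda m^2(3\ln T)^{2J+2}}{T^2},\qquad (n+1)^{J+2}\le T(3m\ln T)^2.
$$

Substituting into (24) bounds $E_J$ by the right side of (2).

At the root, the second bracket in (6) equals

$$
\min_u\Big\{\ell(u)+\frac{\|u-x_{\rm init}\|^2}{2\Lambda}\Big\}\le\min F.
$$

So $F(\hat x)-\min F\le e$, which proves (2). Inequality (3) follows from $f\le F$ and $\min F\le f_\star+D^2/(2\Lambda)$.

Finally, $J\le\ln T/\ln m$ gives

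$$
\ln K\le(22r+14)\ln m+\Big(\frac{2\ln T}{\ln m}+4\Big)\ln(200\ln T).
$$

The default $m$ yields (4). The choice depending on $r$ yields $\ln K=O(r+\sqrt{r\ln T\ln\ln T})$. ∎

### A.4 Proofs of the Corollaries

*Corollary 2.3.* Apply (3) with $r=d$ and $L=0$, and use $G^2/T^2+\sigma^2/T\le(G/T+\sigma/\sqrt T)^2$. ∎

*Corollary 2.4.* Run Algorithm 1 from $x_{\rm init}$ with budgets $T=16,32,64,\dots$, taking $\Lambda=T$ each time. Pad each run to its budget and report the output of the last completed run. After $t\ge16$ queries, that run has $t/4\le T\le t$. By (3), its error is at most $K(D^2+G^2)/T$. Now use (4). ∎

*Corollary 2.5.* The first term in (3) is $\varepsilon_T/2$. After division by $K$, the other terms are

$$
\frac{(GD/T)^2}{\varepsilon_T},\qquad \frac{(GD/T)^2(LD^2)^{1/2}}{\varepsilon_T^{3/2}},\qquad \frac{\sigma^2D^2/T}{\varepsilon_T}.
$$

Each is at most $\varepsilon_T$. ∎

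## B Proof of Theorem 3.1

By rescaling, assume $G=3$ and $D=1$, so that $\gamma_t\le\sqrt T/3$. Write $u(x)$ and $v(x)$ for the coordinates of $x\in\mathbb R^2$. Put

$$
\epsilon=\sqrt{\frac{1-\beta}{12T}},\qquad f=\max\{|u|+\epsilon v,\ 2|u|-2\epsilon v\},\qquad x_{\rm init}=(0,1).
$$

This function is $3$-Lipschitz and has minimum zero at the origin. The oracle returns the gradient of an active linear piece. Call a step *inner* if that gradient is $(\pm1,\epsilon)$, and *outer* if it is $(\pm2,-2\epsilon)$.

Define the convex function $N=v+\epsilon|u|$. For $y=(1-\beta)z+\beta x$, put

$$
\Phi(x,z)=\frac{N(y)-\beta N(x)}{1-\beta}=v(z)+\epsilon\,\frac{|u(y)|-\beta|u(x)|}{1-\beta}. \tag{25}
$$

Let $\Phi_t=\Phi(x_t,z_{t-1})$ and $M_t=\max_{s\le t}\Phi_s$. Then $\Phi_0=N(x_0)=1$.

*Averaging does not decrease $\Phi$.* Let $\varphi(\theta)=N(x_t+\theta(z_t-x_t))$. Then

$$
(1-\beta)\,\Phi\big(x_t+\theta(z_t-x_t),z_t\big)=\varphi(1-\beta+\beta\theta)-\beta\varphi(\theta).
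$$

By convexity of $\varphi$, the right derivative of this expression is nonnegative on $[0,1)$. Hence $\Phi_{t+1}\ge\Phi(x_t,z_t)$.

*The running maximum bounds $N$.* The point $x_{t+1}$ lies between $x_t$ and $y_{t+1}$. If $N(x_{t+1})>N(x_t)$, convexity gives $N(y_{t+1})\ge N(x_{t+1})$, and so $\Phi_{t+1}\ge N(x_{t+1})$. By induction, $N(x_t)\le M_t$. Consequently,

$$
v(y_t)\le N(y_t)=\beta N(x_t)+(1-\beta)\Phi_t\le M_t.
$$

*Gradient steps decrease $\Phi$ slowly.* An outer step raises $v(z)$ by $2\epsilon\gamma_t$ and lowers $|u(y)|$ by at most $2(1-\beta)\gamma_t$. By (25), it does not decrease $\Phi$.

At an inner step, the first branch of $f$ is active, so

$$
|u(y_t)|\le3\epsilon v(y_t)\le3\epsilon M_t. \tag{26}
$$

The step lowers $v(z)$ by $\epsilon\gamma_t$, and the new value of $|u(y)|$ is at least $(1-\beta)\gamma_t-|u(y_t)|$. It therefore lowers $\Phi$ by at most

$$
\frac{2\epsilon|u(y_t)|}{1-\beta}\le\frac{6\epsilon^2M_t}{1-\beta}=\frac{M_t}{2T}.
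$$

In both cases, $\Phi_{t+1}\ge\Phi_t-M_t/(2T)$. Summing from a time at which $M_t$ is attained gives $\Phi_t\ge M_t/2$ for all $t\le T$.

*The iterates stay away from the minimizer.* Just before an inner step, (25) and (26) give

$$
v(z_{t-1})\ge\Phi_t-\frac{M_t}{4T}\ge\frac14.
$$

The step subtracts at most $\epsilon\sqrt T/3<0.1$ from this coordinate. Outer steps do not decrease it. Thus $v(z_t)\ge0.15$ for $-1\le t<T$. Each $x_t$ with $t\le T$ is a convex combination of these points, so

$$
f(x_t)\ge\epsilon v(x_t)\ge0.15\,\epsilon\ge\frac3{70}\sqrt{\frac{1-\beta}T}.
$$

This is the claimed bound for $G=3$ and $D=1$.

*Polyak steps.* With any cap, or none, the step of `schedulep` satisfies

$$
0\le\gamma_t\le\frac{\big[f(y_t)-f_\star+\langle g^t,z_{t-1}-y_t\rangle\big]_+}{\|g^t\|^2}=\frac{\big[\langle g^t,z_{t-1}\rangle\big]_+}{\|g^t\|^2}.
$$

Such a step does not increase $\|z\|$. Since $\|z_{-1}\|=1$ and $\|g^t\|\ge1$, we have $\gamma_t\le1\le\sqrt T/3$. The argument above therefore applies. ∎
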